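# A SHORT CONVERGENCE PROOF FOR THE PLANAR METHOD CG_PLAN, AND A CORRECTION TO ITS GRADIENT-RELATEDNESS THEOREM

Claude

*Autonomous unpublished manuscript*

Fasano's conjugate gradient (CG)-type algorithm CG_Plan comes with two principal claims: it solves a nonsingular symmetric system in finitely many steps, and its practical version always yields a gradient related direction. We prove the first claim in full, with all its orthogonality relations, by one elementary induction. The second claim is false as stated, since the direction can be zero already in dimension two.

We show that two small changes make the direction gradient related, provided that the Hessians and their inverses are uniformly bounded, the pivot thresholds stay away from zero, and at most $n$ inner directions are used. The proof needs no conjugacy. For the unchanged direction we characterize uniform sufficient descent, when planar steps occur only at zero pivots and the relative residual tolerance is fixed. Exact arithmetic is assumed throughout.

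*Keywords:* Conjugate gradient method; Planar step; Indefinite linear systems; Truncated Newton method

*AMS Subject Classification:* 90C30, 65F10

## 1 INTRODUCTION

Consider the minimization of a twice continuously differentiable function $f:\mathbb R^n\to\mathbb R$. At a nonstationary iterate $y_h$, a truncated Newton method obtains its search direction $d_h$ by approximately solving

$$Ax=b,\qquad A=\nabla^2f(y_h),\quad b=-\nabla f(y_h).\tag{1}$$

The directions are called *gradient related* if there are positive constants $q_1,q_2,h_1,h_2$, independent of $h$, such that

$$b^Td_h\ge q_1\|b\|^{h_1},\qquad \|d_h\|\le q_2\|b\|^{h_2}.\tag{2}$$

When $A$ is indefinite, the CG method of Hestenes and Stiefel [11] may meet a zero pivot $p^TAp$. The planar methods of Luenberger [12] and Hestenes [10], and the composite step method of Bank and Chan [1], get past it with a two-dimensional step. Fasano [4] introduced the variant CG_Plan and stated two main results about it.

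- **Convergence** [4, Theorems 3.1 and 3.2]. The proof in [4] refers to the nonsymmetric theory of [1] for the orthogonality of the residuals, for conjugacy and for termination. We prove the full statements directly.
- **Gradient relatedness** [4, Theorem 5.1]. This is the central theorem of [4]. It cannot be proved at full strength, because it is false. We give two counterexamples, of which we know no earlier report, and prove a corrected theorem.

Our convergence proof uses the classical mechanism behind CG: multiplication by $A$ costs at most one order of orthogonality to the Krylov subspaces. The simplification is that a zero pivot supplies one additional order, which pays for the additional multiplication in the planar step. No dual sequence, Lanczos recurrence or tridiagonal factorization is needed. Forsgren and Odland [8] give a related treatment of zero pivots, for a different algorithm built on Gutknecht's unnormalized Lanczos vectors.

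The descent argument, which keeps only the first term in a sum of squares, comes from Dembo and Steihaug [3] and Grippo, Lampariello and Lucidi [9]. It is also the plan followed in [4]. Writing the CG iterate with rank-one matrices is standard; see for instance [6, Eq. (17)]. Later work obtains search directions from a different planar method [5,7] or from a modified Bunch–Kaufman factorization [2]. To our recollection, the idea of giving planar directions a weight that cannot vanish already appears in [5,7].

Norms are Euclidean. The matrix $A$ is symmetric and nonsingular, and $\lambda_m,\lambda_M$ are the least and greatest moduli of its eigenvalues.

Section 2 recalls the algorithm and Section 3 proves its convergence. Section 4 contains the counterexamples, and Section 5 the corrected results. The estimate of conjugacy loss in [4, Theorem 4.1] is neither used nor examined.

## 2 THE PLANAR ALGORITHM: PRELIMINARIES

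Substituting the coefficients of [4] into its recurrences gives the following form of the method.

**Algorithm CG_Plan.** Choose $x_1$ and set $p_1=r_1=b-Ax_1$ and $k=1$. While $r_k\ne0$, put

$$c_k=Ap_k,\qquad \delta_k=p_k^Tc_k,\qquad \rho_k=r_k^Tp_k,$$

and take one of two steps.

*CG step* (if $\delta_k\ne0$). Set $m=k$ and

$$x_{k+1}=x_k+\frac{\rho_k}{\delta_k}p_k,\qquad r_{k+1}=r_k-\frac{\rho_k}{\delta_k}c_k.\tag{3}$$

*Planar step* (if $\delta_k=0$). Set $m=k+1$, $\theta_k=c_k^TAc_k/\|c_k\|^2$, $p_{k+1}=\gamma_kc_k$ with any $\gamma_k\ne0$, and

$$x_{k+2}=x_k+\frac{\rho_k}{\|c_k\|^2}(c_k-\theta_kp_k),\qquad r_{k+2}=r_k-\frac{\rho_k}{\|c_k\|^2}(Ac_k-\theta_kc_k).\tag{4}$$

After either step, set

$$p_{m+1}=r_{m+1}-\frac{r_{m+1}^TAp_m}{c_k^Tp_m}\,p_k\tag{5}$$

and replace $k$ by $m+1$.

We call the values taken by $k$ *step indices*. Iterates and residuals exist only at these indices, and they satisfy $r_k=b-Ax_k$. As in [4], the vector $p_{k+1}$ of a planar step is the *fellow direction* of $p_k$. In the notation of [4], a planar step has

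$$\omega_{k+1}=\gamma_k^2\|c_k\|^2\theta_k,\qquad \alpha_k=-\rho_k\theta_k/\|c_k\|^2.\tag{6}$$

## 3 CONVERGENCE PROPERTIES

Let $\mathcal K_0=\{0\}$ and $\mathcal K_j=\operatorname{span}\{r_1,Ar_1,\dots,A^{j-1}r_1\}$. The dimension grows by at most one from each of these spaces to the next. Since $A$ is symmetric and $A\mathcal K_{j-1}\subseteq\mathcal K_j$,

$$v\perp\mathcal K_j\quad\Longrightarrow\quad Av\perp\mathcal K_{j-1}.\tag{7}$$

**THEOREM 3.1** *Let $A$ be symmetric and nonsingular. For any $x_1$ and any nonzero $\gamma_k$, algorithm CG_Plan is well defined and solves $Ax=b$ in at most $n$ steps, even if planar steps are counted twice. Moreover, whenever $j<i$ and the vectors concerned are defined:*

(a) $r_i^Tp_j=0$;

(b) $r_i^Tr_j=0$;

(c) $p_i^TAp_j\ne0$ *if and only if $p_i$ is the fellow direction of $p_j$.*

*Proof* We show that at every step index $k$ the vectors $p_1,\dots,p_{k-1}$ form a basis of $\mathcal K_{k-1}$, and

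$$r_k\in\mathcal K_k,\qquad r_k\perp\mathcal K_{k-1},\qquad Ap_k\perp\mathcal K_{k-1}.\tag{8}$$

This is trivial for $k=1$. Assume it at $k$, with $r_k\ne0$. By construction $p_k-r_k\in\mathcal K_{k-1}$, so $p_k\in\mathcal K_k$ and $\rho_k=\|r_k\|^2>0$. Hence $p_k\notin\mathcal K_{k-1}$, so $p_k$ completes a basis of $\mathcal K_k$. Also $c_k\ne0$, because $A$ is nonsingular.

- If $\delta_k\neq0$, then (3) and (8) make $r_{k+1}$ orthogonal to $\mathcal K_{k-1}$ and to $p_k$.
- If $\delta_k=0$, then $c_k$ is orthogonal to $p_k$, and hence to all of $\mathcal K_k$. So $p_{k+1}=\gamma_kc_k$ completes a basis of $\mathcal K_{k+1}$, and $Ac_k\perp\mathcal K_{k-1}$ by (7). The vectors $r_k$ and $Ac_k-\theta_kc_k$ are therefore both orthogonal to $\mathcal K_{k-1}$ and to $c_k$. Their inner products with $p_k$ are $\rho_k$ and $\|c_k\|^2$. Thus (4) gives $r_{k+2}\perp\mathcal K_{k+1}$.

In both cases $r_{m+1}\in\mathcal K_{m+1}$, $r_{m+1}\perp\mathcal K_m$ and $c_k\perp\mathcal K_{m-1}$. By (5), $Ap_{m+1}$ is a combination of $Ar_{m+1}$ and $c_k$, so it is orthogonal to $\mathcal K_{m-1}$ by (7). The coefficient in (5) makes it orthogonal to $p_m$ too. This closes the induction.

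Every step ends with $m=\dim\mathcal K_m\le n$, which proves termination. Relations (a) and (b) are contained in (8), and so is (c) when $i$ is a step index. For a fellow direction we found $Ap_{k+1}\perp\mathcal K_{k-1}$, while $p_k^TAp_{k+1}=\gamma_k\|c_k\|^2\ne0$. ∎

Since $r_1-r_k=A(x_k-x_1)$ and $x_k-x_1\in\mathcal K_{k-1}$, relation (8) also gives

$$r_1^Tp_k=r_k^Tp_k=\|r_k\|^2.\tag{9}$$

## 4 THE PRACTICAL IMPLEMENTATION: TWO COUNTEREXAMPLES

The practical version in [4] starts from $x_1=0$, so that $p_1=b$. It takes the planar step (4) whenever $|\delta_k|<\varepsilon_k\|p_k\|^2$, for given thresholds $\varepsilon_k>0$, and the CG step otherwise.

By a *run* we mean a nonempty initial sequence of these steps, all with $p_k\neq 0$. As in [4, Section 5], a run uses at most $n$ directions: one for each CG step and two for each planar step. Let $J$ be the set of indices of the steps performed. For $k\in J$ put

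$$u_k=\frac{p_k}{\|p_k\|},\qquad w_k=\begin{cases}\|p_k\|^2/|\delta_k|&\text{for a CG step},\\[2pt] |\theta_k|\,\|p_k\|^2/\|c_k\|^2&\text{for a planar step}.\end{cases}\tag{10}$$

By (6), the direction defined in [4, Eqs. (25) and (26)] is

$$\tilde d=\sum_{k\in J}w_k\,(u_k^Tr_k)\,u_k.\tag{11}$$

Theorem 5.1 of [4] asserts that $\tilde d$ satisfies (2) whenever $\lambda_m$ is uniformly bounded away from zero.

**Example 4.1 (the direction can vanish).** Let $f(y)=\frac12y^TAy-b^Ty$ and $y_1=0$, with

$$A=\operatorname{diag}(1,-1),\qquad b=(1,1)^T.$$

Then $\lambda_m=1$, $c_1=(1,-1)^T$ and $\delta_1=\theta_1=0$. For every threshold and every $\gamma_1\ne0$, the first step is planar and gives $r_3=0$. Since $w_1=0$, we have $\tilde d=0$. Thus (2) fails, and an outer iteration along $\tilde d$ never leaves the nonstationary point $y_1$.

The safeguards of algorithm TN_Plan in [4] do not remove this failure. That algorithm stops once the residual norm is at most $\eta\|b\|$. It returns $b$ if it exits during its first step, the inner iterate if this passes the test (2), and $\tilde d$ otherwise. Take

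$$A=\operatorname{diag}(1,-1,2,-2),\qquad b=(1,1,1,1)^T,\qquad \eta<3/5.$$

Then $\delta_1=\theta_1=0$ and

$$x_3=\tfrac25(1,-1,2,-2)^T,\quad r_3=\tfrac35(1,1,-1,-1)^T,\quad p_3=\tfrac6{25}(4,4,-1,-1)^T.$$

Next, $\delta_3=\theta_3=0$, $x_5=(1,-1,\frac12,-\frac12)^T$ and $r_5=0$. Both iterates are orthogonal to $b$ and fail the test, so TN_Plan returns $\tilde d=0$.

The proof in [4] uses the inequality $|\theta_k|\ge\lambda_m$. This is the faulty step, since a Rayleigh quotient of an indefinite matrix can vanish. That proof also uses (9), which may fail after a planar step with $\delta_k\ne0$. The next example shows that this is a separate obstruction.

**Example 4.2 (the direction can point uphill).** For small $t>0$, take

$$A=\begin{pmatrix}t&1&0\\1&1&t\\0&t&z\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad \varepsilon_1=2t,\quad\varepsilon_3=t/7,$$

with $z$ to be chosen. Since $\delta_1=t$, the first step is planar. We use (4) and (5), which are the formulas displayed in both algorithms of [4]. They give $c_1=(t,1,0)^T$, $Ac_1=(1+t^2,1+t,t)^T$, $\theta_1=1+2t+O(t^2)$, and

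$$r_3=t(1,1,-1)^T+O(t^2),\qquad p_3=t(-1,1,-1)^T+O(t^2).$$

None of these quantities depends on $z$. Therefore

$$\delta_3=\big(-t^2+O(t^3)\big)+z\big(t^2+O(t^3)\big),$$

and we can choose $z=1+O(t)$ so that $\delta_3=t^3/2$. Then $\delta_3/\|p_3\|^2=t/6+O(t^2)>\varepsilon_3$, so the next step is a CG step. Since $\rho_3=t^2+O(t^3)$ and $b^Tp_3=-t+O(t^2)$, the run formed by these two steps has

$$b^T\tilde d=\frac{|\theta_1|}{\|c_1\|^2}+\frac{\rho_3\,b^Tp_3}{\delta_3}=1-2+O(t)<0.$$

The eigenvalues of $A$ tend to $1$ and $(1\pm\sqrt5)/2$. So $\tilde d$ is an ascent direction even though $A$ is well conditioned and $|\theta_1|>\lambda_m$.

## 5 APPLICATION WITHIN OPTIMIZATION

Each example suggests one change in (11): keep the first weight away from zero, and replace $r_k$ by $b$. Given $\tau\ge0$, define

$$\hat d=\sum_{k\in J}\hat w_k\,(u_k^Tb)\,u_k,\qquad \hat w_1=\max\{w_1,\tau\},\quad \hat w_k=w_k\ \ (k>1).\tag{12}$$

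The inner iteration is unchanged, and the extra cost is one inner product per step. The first change is inactive if $w_1\ge\tau$, and the second is inactive whenever (9) holds.

**THEOREM 5.1** *Let $A$ be symmetric and nonsingular. Consider any run with thresholds $\varepsilon_k\ge\varepsilon>0$ and any nonzero $\gamma_k$. Then*

$$b^T\hat d\ge\max\{w_1,\tau\}\,\|b\|^2,\qquad \|\hat d\|\le(\tau+W)\|b\|,\qquad W=n\max\Big\{\frac1\varepsilon,\frac{\lambda_M}{2\lambda_m^2}\Big\}.\tag{13}$$

*Consequently, if $\tau>0$ and $\varepsilon$ are fixed, and $\lambda_M$ and $1/\lambda_m$ are bounded along $\{y_h\}$, then the directions $\hat d$ are gradient related, with $h_1=2$ and $h_2=1$.*

*Proof* The weights are nonnegative and $u_1=b/\|b\|$, so

$$b^T\hat d=\sum_{k\in J}\hat w_k(u_k^Tb)^2\ge\hat w_1\|b\|^2,\qquad \|\hat d\|\le\Big(\tau+\sum_{k\in J}w_k\Big)\|b\|.$$

A CG step uses one direction and has $w_k\le1/\varepsilon$. A planar step uses two directions and has $w_k\le\lambda_M/\lambda_m^2$, because $|\theta_k|\le\lambda_M$ and $\|c_k\|\ge\lambda_m\|p_k\|$. Hence $\sum_kw_k\le W$. ∎

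The bounds on $\lambda_M$ and $\varepsilon_k$ are not listed in [4, Theorem 5.1], but the constants in its proof require them as well.

Under the same assumptions, TN_Plan is repaired by returning $\hat d$ in place of $\tilde d$, with at most $n$ inner directions and with $h_1=2$, $h_2=1$. Its other two possible outputs satisfy (2) by construction. If $A$ is positive definite, all $\varepsilon_k\le\lambda_m$ and $\tau\le1/\lambda_M$, then $\hat d$ is the ordinary truncated CG iterate.

We finally determine what remains true for the unchanged direction. Call a run *exact* if its planar steps occur only at $\delta_k=0$. Such a run is an initial part of CG_Plan, so Section 3 applies to it.

**THEOREM 5.2** *Let $A$ be symmetric and nonsingular, and consider an exact run with $\varepsilon_k\ge\varepsilon>0$. Then $\|\tilde d\|\le W\|b\|$, and the following statements hold.*

(a) *If the first step is a CG step, or is planar with $|\theta_1|\ge\lambda_m$, then $b^T\tilde d\ge(\lambda_m/\lambda_M^2)\|b\|^2$.*

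(b) *If $\eta>0$ and $\|r_k\|\ge\eta\|b\|$ for all $k\in J$, then, with $w=\max_{k\in J}w_k$,*

$$\frac{\eta^2}{n}\,w\,\|b\|^2\le b^T\tilde d\le n\,w\,\|b\|^2.$$

*Proof* By (9), $\tilde d$ equals $\hat d$ with $\tau=0$, so (13) gives the norm bound. It also gives (a), since $w_1\ge1/\lambda_M\ge\lambda_m/\lambda_M^2$ for a CG step and $w_1\ge|\theta_1|/\lambda_M^2$ for a planar step.

For (b), we have $b^T\tilde d=\sum_kw_k(u_k^Tb)^2$, and the upper bound is immediate. By (3) and (4),

$$r_{m+1}+\frac{\rho_k}{c_k^Tp_m}Ap_m\in\mathcal K_m.$$

Taking the inner product with $r_{m+1}$ shows that (5) can be written as

$$p_{m+1}=r_{m+1}+\frac{\|r_{m+1}\|^2}{\|r_k\|^2}\,p_k.$$

Hence $p_k/\|r_k\|^2=\sum_{j\in J,\,j\le k}r_j/\|r_j\|^2$, as in ordinary CG [11]. The terms of this sum are orthogonal, so (9) yields

$$\frac1{(u_k^Tb)^2}=\frac{\|p_k\|^2}{\|r_k\|^4}=\sum_{j\in J,\,j\le k}\frac1{\|r_j\|^2}\le\frac n{\eta^2\|b\|^2}.$$

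Keeping only the term of largest weight in $b^T\tilde d$ gives the lower bound. ∎

Under its hypotheses, part (a) recovers the constant $q_1$ of [4], and $W$ is at most half the constant $q_2$ given there. Part (b) applies to exact runs truncated at a fixed relative tolerance $\eta\le1$. For these, the descent condition in (2) holds with $h_1=2$ *if and only if* the largest weight stays away from zero along $\{y_h\}$.

## 6 CONCLUSIONS

The orthogonality relations and finite termination of CG_Plan follow from the single invariant (8). The gradient-relatedness theorem of [4] fails for two independent reasons: planar weights can vanish, and planar steps at nonzero pivots can destroy the identity (9). Formula (12) removes both obstacles. Under the uniform bounds of Theorem 5.1, the resulting direction is gradient related, and the proof is independent of the convergence theory of the inner iteration.
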